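\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OO}{\mathbb{O}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\hf}{k+1/2}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Diag}{Diag}

\title{When softImpute-ALS and the majorized PAM method with subspace correction reach a global minimizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limits of softImpute-ALS and of its proximal version, the majorized proximal alternating minimization (PAM) method with subspace correction. The model is the factorized nuclear-norm problem with a lower bounded analytic loss whose gradient is Lipschitz. The correction makes the iteration nonsmooth at rank-deficient saddles, so the usual saddle avoidance theorems do not apply. For a convex loss and sufficiently small proximal parameters, zero included, we prove two results. At full width, every run that does not lose rank in finite time converges to a global minimizer of the convex problem. At any width, almost every run converges to such a minimizer or to a matrix whose rank equals the width. The second result assumes a strict majorization constant or enough missing entries in each row and column. Under that assumption and without convexity, the limit is almost surely second-order critical if the proximal parameters tend to zero. If they are eventually zero, we also identify the limiting column subspaces and the exact decay rates of the surplus singular values. In contrast, proximal parameters above the regularization parameter can lead the method to a strict saddle with probability $1/2$.
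\end{abstract}

\noindent{\bf Keywords:} softImpute-ALS, subspace correction, nuclear norm, strict saddles, global optimality

\noindent{\bf MSC Classification:} 90C26, 65K05, 15A83

\section{Introduction}\label{sec1}

Let $n\le m$, and fix a width $r\in[n]$ and a parameter $\mu>0$. We consider the problem
\begin{equation}\label{cvx}
\min_{X\in\R^{n\times m}}\ \Psi(X):=f(X)+\mu\|X\|_*
\end{equation}
and its factorized form
\begin{equation}\label{fac}
\min_{U\in\R^{n\times r},\,V\in\R^{m\times r}}\ \Phi(U,V):=f(UV^\top)+\frac{\mu}{2}\big(\|U\|_F^2+\|V\|_F^2\big).
\end{equation}
Throughout, the loss satisfies the following two conditions:
\begin{description}
\item[(C.1)] $f$ is real analytic and bounded below;
\item[(C.2)] $\nabla f$ is Lipschitz continuous with modulus $L_f>0$.
\end{description}
Convexity is assumed only where stated. Examples are the matrix completion loss $\frac12\|P_\Omega(X-Y)\|_F^2$ and the logistic loss of one-bit matrix completion. Model \eqref{fac} is the member $\theta(t)=t^2$ of the family of column-regularized models of Tao, Qian and Pan \cite{TQP24}, with their two regularization parameters merged into one.

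A widely used solver is softImpute-ALS \cite{HMLZ}. It alternates ridge regressions for $U$ and $V$ on a quadratic majorization of $f$, and rebalances the factors by a thin SVD after each regression. This SVD is the subspace correction of \cite{TQP22,TQP24}, where proximal terms are also added. The method was designed to solve \eqref{cvx}, but it has many other fixed points; $X=0$ is always one. The basic question is therefore which fixed point it selects.

\subsection{Related work}

Hastie et al.\ \cite{HMLZ} proved that cluster points are stationary for a variant without the SVD step, and gave a test that decides afterwards whether the output solves \eqref{cvx}. Tao, Qian and Pan \cite{TQP24} proved stationarity of cluster points with the SVD step and positive proximal parameters. Their theorem on full convergence of the iterates and column subspaces needs a thresholding property that $\theta(t)=t^2$ lacks. The fully observed case, in which the subspaces follow an ordinary subspace iteration, is studied in \cite{PBA}. We know of no published result showing that the corrected method reaches a solution of \eqref{cvx} when entries are missing.

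The landscape of \eqref{fac} is better understood. For convex $f$, a rank-deficient second-order critical point solves \eqref{cvx}, a principle that goes back to \cite{BM,JBAS}. Sharp conditions under which all second-order critical points do so are given in \cite{OPY}; see also \cite{MZ}. Such results are transferred to algorithms by the center-stable manifold theorem \cite{Shub}. This has been done for gradient methods \cite{Lee,MB}, for alternating minimization without rebalancing \cite{LZT}, and for proximal methods \cite{DD}. These arguments use an iteration map that is $C^1$ near the saddle. The SVD step destroys this property at rank-deficient points, which are the ones that decide global optimality. Rank-deficient limits are handled in \cite{LKB} by a second-order method, and in \cite{HLZ} for a Riemannian gradient flow with rank deficiency one.

As Section \ref{sec3} shows, softImpute-ALS is a reweighted least squares iteration without the smoothing that is used in \cite{AEP,FRW} to obtain convergence. In this respect it resembles Weiszfeld's algorithm, which by a theorem of Kuhn \cite{Kuhn} reaches the optimum unless an iterate lands exactly on a singular point. Our Theorem \ref{thm-full} is a matrix analogue of Kuhn's theorem. For a statement of this kind about a flow on a full-rank factor, see \cite[Corollary 25]{Long}.

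\subsection{Main contribution}

Let $L\ge L_f$ be the majorization constant and let $\gamma_t\ge0$ be the proximal parameters; softImpute-ALS has $\gamma_t=0$. The iterates always converge to some $X^*$ (Proposition \ref{prop-length}). Our results identify this limit.
\begin{enumerate}
\item Let $f$ be convex, $r=n$, and $\limsup\gamma_t$ small enough. If no iterate is exactly rank deficient, then $X^*$ solves \eqref{cvx} (Theorem \ref{thm-full}). Hence full-width softImpute-ALS with its published start solves \eqref{cvx} for all but countably many $\mu$, provided the zero-filled data matrix has $n$ distinct positive singular values (Corollary \ref{cor-default}).

\item Let $r$ be arbitrary. Suppose that $L>L_f$, or that every row and column has at least $r$ unobserved entries. For convex $f$ and $\limsup\gamma_t$ small enough, almost every start gives a limit that solves \eqref{cvx} or has rank $r$. If $\gamma_t\to0$, almost every start gives a second-order critical limit, even for nonconvex $f$ (Theorem \ref{thm-saddle}). The landscape theorems cited above thus become guarantees for the method (Corollary \ref{cor-global}).

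\item Under the same condition on $L$ or on the unobserved entries, suppose that $\gamma_t=0$ eventually. For almost every start, the column and row spaces of the iterates approach the leading $r$-dimensional singular subspaces of $X^*-\nabla f(X^*)/L$. If $\rank X^*<r$, the $i$th singular value of the iterates has the exact geometric rate $(\sigma_i(\nabla f(X^*))/\mu)^2$ (Theorem \ref{thm-space}).

\item Restrictions on $\gamma_t$ and on the start are needed. If $\inf\gamma_t>\mu$, the square full-width method converges to a strict saddle with probability $1/2$ on an open set of fully observed problems. On a $3\times3$ problem with singular zero-filled data and small $\mu$, the published start of softImpute-ALS fails at every width (Section \ref{sec5}).
\end{enumerate}

The main observation is that a factor of $X^\top X$ obeys a linear recursion along the iterates. Tracking its vanishing columns together with $X$ gives a triangular system whose nonsmooth part lies off the diagonal, where a change of norm makes it small. We do not bound the number of iterations, and we do not treat the nonconvex column penalties of \cite{TQP24}.

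\subsection{Notation}

We write $\OO^{p\times q}$ for the $p\times q$ matrices with orthonormal columns, $\|\cdot\|$ for the spectral or Euclidean norm, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, padded with zeros. Block diagonal matrices, possibly with rectangular blocks, are written $\Diag(\cdot,\cdot)$. An empty block has norm zero. We put $|X|:=(X^\top X)^{1/2}$ and $\operatorname{pol}(X):=X|X|^\dagger$, and a scalar added to a square matrix means that multiple of the identity. The Araki--Yamagami inequality \cite{AY} reads
\begin{equation}\label{AY}
\big\||X|-|X'|\big\|_F\le\sqrt2\,\|X-X'\|_F .
\end{equation}
The manifold of $n\times m$ matrices of rank $s$ is $\MM_s$. A subset of a manifold is \emph{null} if it has measure zero in every chart. By Fubini's theorem, a set is null if and only if its preimage under a surjective submersion is null. A statement for \emph{almost every start} holds for all $X^0\in\MM_r$ outside a null set. It therefore holds with probability one for $X^0=U^0(V^0)^\top$ with independent Gaussian entries in $U^0$ and $V^0$.

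\section{Preliminaries}\label{sec2}

\subsection{Balanced pairs and critical points}

Let $X=P\Sigma Q^\top$ be a thin SVD with $P\in\OO^{n\times r}$ and $Q\in\OO^{m\times r}$. The \emph{balanced pairs} of $X$ are $(P\Sigma^{1/2}R,Q\Sigma^{1/2}R)$ with $R\in\OO^{r\times r}$. They satisfy $UU^\top=|X^\top|$, $VV^\top=|X|$ and $\Phi(U,V)=\Psi(X)$. We identify a pair with the $(n+m)\times r$ matrix $W$ obtained by stacking its factors. The next lemma bounds the length of a correction step by the decrease that it produces.

\begin{lemma}\label{lem-bal}
For every $W=(U,V)$ there is a balanced pair $\overline W$ of $UV^\top$ such that $\Phi(W)-\Phi(\overline W)\ge\frac\mu2\|W-\overline W\|_F^2$. In particular, $\Phi(U,V)\ge\Psi(UV^\top)$.
\end{lemma}
\begin{proof}
Let $UV^\top=P\Sigma Q^\top$ and $W_0=(P\Sigma^{1/2},Q\Sigma^{1/2})$. Then $W_0^\top W=G_1+G_2$ with $G_1=\Sigma^{1/2}P^\top U$ and $G_2=\Sigma^{1/2}Q^\top V$. Since $G_1G_2^\top=\Sigma^2$,
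\[
(G_1+G_2)(G_1+G_2)^\top=(G_1-G_2)(G_1-G_2)^\top+4\Sigma^2\succeq4\Sigma^2 .
\]
Hence $\|W_0^\top W\|_*\ge2\operatorname{tr}\Sigma=\|W_0\|_F^2$. Choose an orthogonal $R$ with $\langle W_0R,W\rangle=\|W_0^\top W\|_*$ and put $\overline W=W_0R$. Expanding the square gives $\|W-\overline W\|_F^2\le\|W\|_F^2-\|\overline W\|_F^2$.
\end{proof}

\begin{definition}
A matrix of rank at most $r$ is \emph{critical} if $\nabla\Phi$ vanishes at its balanced pairs. It is \emph{second-order critical} if in addition $\nabla^2\Phi\succeq0$ there. The other critical matrices are \emph{strict saddles}.
\end{definition}

Let $X^*=P_1\Sigma Q_1^\top$ be critical, with $\Sigma\succ0$ of order $s=\rank X^*$. Criticality means $\nabla f(X^*)Q_1=-\mu P_1$ and $\nabla f(X^*)^\top P_1=-\mu Q_1$. So in suitable orthonormal bases,
\begin{equation}\label{block}
X^*=\Diag(\Sigma,0),\qquad -\nabla f(X^*)=\Diag(\mu I_s,N),
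\end{equation}
where $N\in\R^{(n-s)\times(m-s)}$ is diagonal with nonincreasing nonnegative entries. For convex $f$, the subdifferential of the nuclear norm shows that $X^*$ solves \eqref{cvx} if and only if $\|N\|\le\mu$. We also record that, for $X=UV^\top$, $\Xi=(\Xi_U,\Xi_V)$ and $D=\Xi_UV^\top+U\Xi_V^\top$,
\begin{equation}\label{hess}
\nabla^2\Phi(U,V)[\Xi,\Xi]=\nabla^2f(X)[D,D]+2\langle\nabla f(X),\Xi_U\Xi_V^\top\rangle+\mu\|\Xi\|_F^2 .
\end{equation}

\subsection{The {\L}ojasiewicz inequality}

As $\Phi$ is analytic, for every compact set $\mathcal K$ and every $c\in\R$ there are $\eta,C>0$ and $p\in(0,1)$ such that
\begin{equation}\label{loj}
|\Phi(W)-c|^p\le C\|\nabla\Phi(W)\|_F\quad\text{if }W\in\mathcal K\text{ and }|\Phi(W)-c|<\eta .
\end{equation}
This is the {\L}ojasiewicz gradient inequality made uniform by compactness; see \cite{AMA,BST}.

\begin{lemma}\label{lem-compact}
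If $f$ is convex, the set $\mathcal C$ of critical matrices that have rank below $r$ and do not solve \eqref{cvx} is compact.
\end{lemma}
\begin{proof}
The critical matrices of rank below $r$ form a closed set. It is bounded because \eqref{block} and convexity give
\begin{equation}\label{critbound}
f(X^*)+\mu\|X^*\|_*=f(X^*)-\langle\nabla f(X^*),X^*\rangle\le f(0).
\end{equation}
By \eqref{loj} with $c=\min\Psi$, the set $\mathcal C$ is its intersection with $\{\Psi\ge c+\eta\}$.
\end{proof}

\subsection{Linear recursions with nearly constant coefficients}

We need a result of Poincar\'e--Perron type (see \cite{Pituk} for that theory) with Lipschitz dependence on the coefficients. Its proof, by the classical graph transform, is in Appendix \ref{appA}. Let $H=\Diag(h_1,\dots,h_d)$ with $h_1\ge\dots\ge h_d\ge h_{d+1}:=0$. Call $j\in[d]$ a \emph{gap} of $H$ if $h_j>h_{j+1}$, and let $\mathcal E_j$ be the span of the first $j$ coordinate vectors.

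\begin{lemma}\label{lem-rec}
Let $j$ be a gap of $H$. There are $\epsilon_0,C>0$ and $q\in(0,1)$ with the following property. To every sequence $\{H_k\}$ with $\epsilon:=\sup_k\|H_k-H\|\le\epsilon_0$ one can assign a matrix $F=[\,I_j\ \ {-\Gamma}\,]\in\R^{j\times d}$ with $\|\Gamma\|\le1$, such that the following hold for the solutions of $z^{k+1}=H_kz^k$.
\begin{description}
\item[(i)] For two such sequences, $\|\Gamma-\Gamma'\|\le C\sum_{k\ge0}q^k\|H_k-H_k'\|$.
\item[(ii)] If $Fz^0\ne0$, then $\liminf\|z^k\|^{1/k}\ge h_j-2\epsilon$.
\item[(iii)] Suppose that $H_k\to H$. If $Fz^0=0$, then $\limsup\|z^k\|^{1/k}\le h_{j+1}$. If $F$ is injective on a subspace, then $\|z^k\|^{1/k}\ge h_j-o(1)$ and $\operatorname{dist}(z^k,\mathcal E_j)=o(\|z^k\|)$, uniformly over the unit vectors $z^0$ of that subspace.
\end{description}
\end{lemma}

\section{The majorized PAM method with subspace correction}\label{sec3}

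Fix $L\ge L_f$ and put $Z(X):=X-L^{-1}\nabla f(X)$. Up to an additive constant, $\frac L2\|\cdot-Z(X)\|_F^2$ majorizes $f$ and touches it at $X$. The method reads as follows.

\begin{algorithm}[h]
\caption{(Majorized PAM with subspace correction for \eqref{fac})}\label{alg}
{\bf Input:} a bounded sequence $\gamma_t\ge0$ for $t=0,\frac12,1,\dots$, fixed in advance, and a matrix $X^0$ of rank at most $r$ with a balanced pair $(\overline U,\overline V)$.\\
{\bf For} $k=0,1,2,\dots$ {\bf do}
\begin{enumerate}
\item Let $U^+$ minimize $L\|U\overline V^\top-Z(X^k)\|_F^2+\mu\|U\|_F^2+\gamma_k\|U-\overline U\|_F^2$, and set $X^{\hf}=U^+\overline V^\top$.
\item Compute a balanced pair $(\widehat U,\widehat V)$ of $X^{\hf}$ by a thin SVD.
\item Let $V^+$ minimize $L\|\widehat UV^\top-Z(X^{\hf})\|_F^2+\mu\|V\|_F^2+\gamma_{\hf}\|V-\widehat V\|_F^2$, and set $X^{k+1}=\widehat U(V^+)^\top$.
\item Replace $(\overline U,\overline V)$ by a balanced pair of $X^{k+1}$.
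\end{enumerate}
\end{algorithm}

\begin{remark}\label{rem-alg}
{\bf(a)} Apart from the freedom in $X^0$ and $\gamma_t$, this is \cite[Algorithm 1]{TQP24} for $\theta(t)=t^2$. The iteration of softImpute-ALS \cite[Algorithm 3.1]{HMLZ} is the case $f=\frac12\|P_\Omega(\cdot-Y)\|_F^2$, $L=1$, $\gamma_t=0$. Its published start is a random $U\in\OO^{n\times r}$ with $V=0$, and its first regression then produces
\begin{equation}\label{default}
X^0=(1+\mu)^{-1}UU^\top P_\Omega(Y).
\end{equation}

\noindent{\bf(b)} Dividing $f,\mu,\gamma_t$ and $L$ by $L$ does not change the iterates. \emph{In the formulas and proofs below we therefore take $L=1$}, so that $L_f\le1$.

\noindent{\bf(c)} Define
\[
A_\gamma(X):=\big(Z(X)+\gamma\operatorname{pol}(X)\big)(|X|+\mu+\gamma)^{-1},\quad
\widetilde A_\gamma(X):=\big(Z(X)+\gamma\operatorname{pol}(X)\big)^\top(|X^\top|+\mu+\gamma)^{-1},
\]
and put $A_k:=A_{\gamma_k}(X^k)$, $\widetilde A_k:=\widetilde A_{\gamma_{\hf}}(X^{\hf})$ and $M_k:=\widetilde A_kA_k$. Step 1 gives $U^+=(Z(X^k)\overline V+\gamma_k\overline U)(\overline V^\top\overline V+\mu+\gamma_k)^{-1}$, and step 3 is analogous. Hence
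\begin{equation}\label{iter}
X^{\hf}=A_k|X^k|,\qquad (X^{k+1})^\top=\widetilde A_k\big|(X^{\hf})^\top\big| .
\end{equation}
Thus the rank never increases, and the second half step is the first one for the transposed problem. By \eqref{AY}, the maps $A_0(\cdot)$ and $\widetilde A_0(\cdot)$ are locally Lipschitz.
\end{remark}

Write $\ell_k:=\|X^{\hf}-X^k\|_F+\|X^{k+1}-X^{\hf}\|_F$. Although \eqref{iter} is not smooth, it carries a linear recursion.

\begin{proposition}\label{prop-lin}
Let $B^0\in\R^{m\times r}$ satisfy $B^0(B^0)^\top=(X^0)^\top X^0$. Define $B^{\hf}=A_kB^k$ and $B^{k+1}=\widetilde A_kB^{\hf}$. Then for all $k$,
\[
B^k(B^k)^\top=(X^k)^\top X^k,\quad B^{\hf}(B^{\hf})^\top=X^{\hf}(X^{\hf})^\top,\quad \|B^{k+1}-B^k\|_F\le\sqrt2\,\ell_k .
\]
\end{proposition}
\begin{proof}
The two identities follow from \eqref{iter} by induction. Take polar decompositions $B^k=Q|B^k|$ and $B^{\hf}=P|B^{\hf}|$ with $Q\in\OO^{m\times r}$ and $P\in\OO^{n\times r}$. Then $|X^k|=Q|B^k|Q^\top$, so $B^k=|X^k|Q=Q|X^kQ|$. By \eqref{iter}, $B^{\hf}=X^{\hf}Q$ and $X^{\hf}=B^{\hf}Q^\top$. In the same way $B^{k+1}=(X^{k+1})^\top P$. Since $(X^{\hf})^\top P=Q|B^{\hf}|$, we obtain
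\[
B^{k+1}-B^k=(X^{k+1}-X^{\hf})^\top P+Q\big(|X^{\hf}Q|-|X^kQ|\big).
\]
Now apply \eqref{AY}.
\end{proof}

The almost sure results need the following assumption. Its second alternative covers softImpute-ALS in the usual regime of sparse observations and moderate width.

\begin{assumption}\label{ass}
Either $L>L_f$, or $f$ depends only on the entries in a set $\Omega$ and every row and every column has at least $r$ positions outside $\Omega$.
\end{assumption}

\begin{proposition}\label{prop-null}
Under Assumption \ref{ass}, for every null set $\mathcal N\subset\MM_r$ and every $k$, almost every start gives $X^k\in\MM_r\setminus\mathcal N$.
\end{proposition}
\begin{proof}
By induction and transposition it suffices to treat the first half step. Write $X=EQ^\top$ with $Q\in\OO^{m\times r}$ and $E\in\R^{n\times r}$ of rank $r$. The map $(E,Q)\mapsto EQ^\top$ is a submersion onto $\MM_r$. With $g(E):=Z(EQ^\top)Q$ and $c:=\mu+\gamma_0$, the half step sends $X$ to $t_Q(E)Q^\top$, where
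\[
t_Q(E)=g(E)+\big(\gamma_0E-c\,g(E)\big)(|E|+c)^{-1}.
\]
For almost every $Q$, all $r\times r$ submatrices of $Q$ are nonsingular. Fix such a $Q$. We have
\[
\langle Dg(E)[\Xi],\Xi\rangle=\|\Xi Q^\top\|_F^2-\nabla^2f(X)[\Xi Q^\top,\Xi Q^\top].
\]
This is at least $(1-L_f)\|\Xi\|_F^2$ in the first case of Assumption \ref{ass}, and at least $\|P_{\Omega^c}(\Xi Q^\top)\|_F^2$ in the second. Both bounds are positive definite in $\Xi$ and independent of $E$.

Each connected component of the set of full-rank $E$ contains a ray $\{aE_0:a>0\}$ with $E_0\in\OO^{n\times r}$. On this ray $g=O(a)$ as $a\to\infty$, while $(|E|+c)^{-1}$ is $O(a^{-1})$ and its derivative is $O(a^{-2})$. So $Dt_Q=Dg+O(a^{-1})$ is invertible for large $a$. Since $t_Q$ is analytic, it is a local diffeomorphism outside a null set. Therefore its preimages of null sets are null. For almost every $Q$, the set $\{E:\rank E<r\text{ or }EQ^\top\in\mathcal N\}$ is null. Taking $\mathcal N$ to be Borel, as we may, Fubini's theorem finishes the proof.
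\end{proof}

\section{Convergence analysis of Algorithm \ref{alg}}\label{sec4}

We first check that a limit exists. Given Lemma \ref{lem-bal}, this follows from the standard argument of \cite{AMA,BST}.

\begin{proposition}\label{prop-length}
Let $W^k$ be a balanced pair of $X^k$. There is a constant $C$, uniform for $X^0$ in bounded sets, such that
\begin{equation}\label{descent}
\ell_k^2+\|\nabla\Phi(W^k)\|_F^2\le C\big(\Psi(X^k)-\Psi(X^{k+1})\big).
\end{equation}
Moreover, $\sum_k\ell_k<\infty$, and $X^k$ and $X^{\hf}$ converge to the same critical matrix $X^*$.
\end{proposition}
\begin{proof}
Use the pairs of Lemma \ref{lem-bal} in steps 2 and 4; this choice does not affect the products. Steps 1 and 3 minimize $\mu$-strongly convex majorants. So each of the four steps lowers $\Phi$ by at least $\mu/2$ times its squared length. All pairs stay bounded since $\Phi$ is coercive, and each step has length $O(d_k)$, where $d_k^2:=\Psi(X^k)-\Psi(X^{k+1})$. In particular $\ell_k=O(d_k)$. Also
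\[
\nabla_U\Phi(\overline U,\overline V)=-(U^+-\overline U)(\overline V^\top\overline V+\mu+\gamma_k)=O(d_k),
\]
and likewise $\nabla_V\Phi(\widehat U,\widehat V)=O(d_k)$. As $\nabla\Phi$ is locally Lipschitz, \eqref{descent} follows.

Let $e_k=\Psi(X^k)-\lim_i\Psi(X^i)$. If some $e_k$ is zero, the sequence is eventually constant. Otherwise \eqref{loj} and \eqref{descent} give $e_k^p\le C'd_k$ for large $k$. By concavity,
\[
e_k^{1-p}-e_{k+1}^{1-p}\ge(1-p)e_k^{-p}d_k^2\ge(1-p)d_k/C'.
\]
Hence $\sum d_k<\infty$, and the remaining claims follow from \eqref{descent}.
\end{proof}

At a critical matrix in the form \eqref{block}, we have $Z(X^*)=\Diag(\Sigma+\mu,N)$. Therefore
\begin{equation}\label{Astar}
A_0(X^*)=\widetilde A_0(X^*)^\top=\Diag(I_s,N/\mu),\qquad M^*:=\widetilde A_0(X^*)A_0(X^*)=\Diag(I_s,N^\top N/\mu^2).
\end{equation}

\subsection{Global optimality at full width}

The first theorem needs neither a random start nor Assumption \ref{ass}.

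\begin{theorem}\label{thm-full}
Let $f$ be convex and $r=n$. There is $\bar\gamma>0$, depending only on $f,\mu$ and $L$, such that the following holds. If $\limsup\gamma_t\le\bar\gamma$ and $\rank X^k=n$ for all $k$, then $X^k$ converges to a global minimizer of \eqref{cvx}.
\end{theorem}
\begin{proof}
A critical matrix of rank $n$ has an empty block $N$ and is optimal. So we need only exclude limits in the compact set $\mathcal C$ of Lemma \ref{lem-compact}.

Fix $X^\circ\in\mathcal C$, with block $N$. The $n\times n$ matrix $H=\Diag(I_s,NN^\top/\mu^2)$ has top eigenvalue $h_1>1$. Apply Lemma \ref{lem-rec} in an ordered eigenbasis of $H$, with $j$ the multiplicity of $h_1$, and choose $0<\epsilon\le\epsilon_0$ with $h_1-2\epsilon>1$. On bounded sets, $A_\gamma-A_0$ and $\widetilde A_\gamma-\widetilde A_0$ are $O(\gamma)$. By \eqref{Astar} there is thus $\delta>0$ with the following property: if $\|X^*-X^\circ\|_F<\delta$ and $\limsup\gamma_t\le\delta$, then $H_k:=A_{k+1}\widetilde A_k$ satisfies $\|H_k-H\|\le\epsilon$ from some index $K$ on.

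In that case Lemma \ref{lem-rec}(ii) shows that the products $H_{k-1}\cdots H_K$ are unbounded. But $B^{\hf}=H_{k-1}\cdots H_KB^{K+1/2}$, and Proposition \ref{prop-lin} shows that $B^{\hf}$ is bounded and that the square matrix $B^{K+1/2}$ is invertible. This is a contradiction. Cover $\mathcal C$ by finitely many of these balls and let $\bar\gamma$ be the smallest radius.
\end{proof}

For softImpute-ALS, an exact loss of rank is a coincidence in $\mu$.

\begin{corollary}\label{cor-default}
Let $f=\frac12\|P_\Omega(\cdot-Y)\|_F^2$ with arbitrary $\Omega$, and let $L=1$, $\gamma_t=0$ and $r=n$. Suppose that the unobserved entries of $Y$ are filled in so that $Y$ has $n$ distinct positive singular values, and take $X^0=Y/(1+\mu)$. Then for all but countably many $\mu>0$, the iterates converge to a global minimizer of \eqref{cvx}.
\end{corollary}
\begin{proof}
By Theorem \ref{thm-full} it suffices to show that, for each $t\in\{0,\frac12,1,\dots\}$, the semialgebraic set $\{\mu>0:\rank X^t(\mu)<n\}$ is finite. Otherwise it contains an interval. For $u<t$ let $S_u=(X^u)^\top X^u$ if $u$ is an integer and $S_u=X^u(X^u)^\top$ if not, and let $R_u=S_u^{1/2}$. On a subinterval all these matrices are analytic algebraic functions of $\mu$. They satisfy the polynomial relations
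\[
R_u^2=S_u,\qquad \rank R_u\le n,\qquad X^{u+1/2}(R_u+\mu)=Z(X^u)R_u,\qquad \rank X^t<n,
\]
where in the third relation $R_u+\mu$ and $R_u$ act from the left if $u$ is not an integer. Continue the functions along a complex path that avoids their finitely many singularities and ends in an interval $(0,\mu_0)$ free of singularities. The values may become complex, but the relations persist.

We claim that $X^u(\mu)\to Y$ as $\mu\downarrow0$ for every $u\le t$. This is clear for $u=0$. Suppose it holds for $u$. Then $S_u$ has $n$ simple eigenvalues that tend to the numbers $\sigma_i(Y)^2$, and their spectral projectors $\Pi_i$ converge. The matrix $R_u$ commutes with $S_u$ and has rank at most $n$. Hence $R_u=\sum_{i=1}^n\rho_i\Pi_i$ with $\rho_i^2\to\sigma_i(Y)^2$. It follows that
\[
R_u(R_u+\mu)^{-1}=\sum_i\frac{\rho_i}{\rho_i+\mu}\Pi_i
\]
tends to the orthogonal projector onto $\row(Y)$, respectively $\col(Y)$. Since $Z(Y)=Y$, we get $X^{u+1/2}\to Y$. The claim for $u=t$ contradicts $\rank X^t<n$.
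\end{proof}

With zero filling, the start in Corollary \ref{cor-default} is the published start \eqref{default}. If $\Omega$ contains $n$ positions in distinct rows and columns, the hypothesis then holds for almost all observed values. Indeed, the determinant and the discriminant of $YY^\top$ are nonzero polynomials in these values.

\subsection{Avoidance of strict saddles at any width}\label{sec42}

For $r<n$ the solutions carried by $B^k$ do not span the whole space, so a measure-theoretic argument is needed. Fix a critical matrix $X^*$ of rank $s$ in the form \eqref{block}, and let $\mathbb T$ be the tangent space of $\MM_s$ at $X^*$. Call $(X,b)\in\R^{n\times m}\times\R^{m\times(r-s)}$ \emph{admissible} if $X^\top X-bb^\top$ is positive semidefinite of rank at most $s$. By \eqref{iter}, one iteration sends an admissible pair $(X^k,b)$ to the admissible pair $(X^+,b^+):=(X^{k+1},M_kb)$. The next lemma is the triangular structure announced in the introduction. The symbol $\Delta$ denotes the difference of a quantity between two pairs.

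\begin{lemma}\label{lem-diff}
There are a linear map $J:\R^{n\times m}\to\mathbb T$ and a constant $C_0$ with the following property. For each $\delta>0$ there is $\varepsilon>0$ such that any two admissible pairs with $\|X-X^*\|_F,\|b\|_F\le\varepsilon$, iterated with the same proximal parameters in $[0,\varepsilon]$, satisfy
\begin{align*}
\|\Delta X^+-J\Delta X\|_F&\le C_0\|\Delta b\|_F+\delta\|\Delta X\|_F,\\
\|\Delta b^+-M^*\Delta b\|_F&\le\delta\big(\|\Delta X\|_F+\|\Delta b\|_F\big).
\end{align*}
With zero proximal parameters, the iteration is a smooth map $\MM_s\to\MM_s$ near its fixed point $X^*$, with derivative $J|_{\mathbb T}$ there.
\end{lemma}
\begin{proof}
Here $o(1)$ denotes a quantity that tends to zero uniformly with $\varepsilon$. We show that $X'=A_\gamma(X)|X|$ and $b'=A_\gamma(X)b$ satisfy
\begin{equation}\label{half}
\begin{aligned}
\|\Delta X'-J_1\Delta X\|_F&\le C\|\Delta b\|_F+o(1)\|\Delta X\|_F,\\
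\|\Delta b'-A_0(X^*)\Delta b\|_F&\le o(1)\big(\|\Delta X\|_F+\|\Delta b\|_F\big)
\end{aligned}
\end{equation}
for a linear map $J_1$ with range in $\mathbb T$. The pair $((X')^\top,b')$ is admissible for the transposed problem and is $o(1)$-close to $((X^*)^\top,0)$. The estimates of the lemma then follow by applying \eqref{half} twice.

\emph{Reduction to $\gamma=0$.} The map $(X,b)\mapsto\operatorname{pol}(X)b$ is Lipschitz on admissible pairs. Indeed, if $(\bar X,\bar b)$ is admissible, then $\bar b=|\bar X|\Theta$ with $\|\Theta\|\le1$, and
\[
\operatorname{pol}(X)b-\operatorname{pol}(\bar X)\bar b=\operatorname{pol}(X)(b-\bar b)+\big[\operatorname{pol}(X)(|\bar X|-|X|)+X-\bar X\big]\Theta .
\]
Moreover,
\[
A_\gamma(X)-A_0(X)=\gamma(|X^\top|+\mu+\gamma)^{-1}\operatorname{pol}(X)-\gamma A_0(X)(|X|+\mu+\gamma)^{-1}.
\]
So replacing $\gamma$ by $0$ changes $(X',b')$ by a map with Lipschitz constant $O(\gamma)$. We may therefore assume $\gamma=0$. The second line of \eqref{half} is then immediate, because $A_0$ is locally Lipschitz and $b=o(1)$.

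\emph{The first line of \eqref{half}.} A symmetric matrix $S$ near $(X^*)^\top X^*$ has $s$ eigenvalues bounded away from zero and $m-s$ small ones. Let $E(S)$ be the spectral projector of the small eigenvalues, and let $R(S):=(S-E(S)S)^{1/2}$. Both are smooth functions of $S$. For an admissible pair near $(X^*,0)$, the small eigenvalues of $X^\top X-bb^\top$ vanish, so that $X^\top X=R(X^\top X-bb^\top)^2+bb^\top$. Consequently,
\[
|X|=R(X^\top X)+|\beta^\top|,\qquad \beta=\beta(X,b):=E(X^\top X)\,\big[\,R(X^\top X-bb^\top)\ \ \ b\,\big].
\]
The function $\beta$ is smooth on a full neighborhood of $(X^*,0)$, and $\beta(X,0)=0$ there. Thus $\|\Delta\beta\|_F\le C\|\Delta b\|_F+o(1)\|\Delta X\|_F$. By \eqref{AY}, a bound of the same form holds for $\Delta|\beta^\top|$. Now $X'=G(X,|\beta^\top|)$ for the smooth map
\[
G(X,Y):=Z(X)\big[I-\mu\big(R(X^\top X)+Y+\mu\big)^{-1}\big].
\]
This gives the first line of \eqref{half} with $J_1=D_XG(X^*,0)$. Near $X^*$ the matrix $G(X,0)$ has rank $s$, so the range of $J_1$ lies in $\mathbb T$. Finally $X'=G(X,0)$ for $X\in\MM_s$, which proves the last claim.
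\end{proof}

Let $\mathcal A(\xi,\eta):=(J\xi,M^*\eta)$ for $(\xi,\eta)\in\R^{n\times m}\times\R^{m\times(r-s)}$. We call $X^*$ \emph{stable} if $\mathcal A$ has spectral radius at most one. Equivalently, $J$ has spectral radius at most one, and either $s=r$ or $\|N\|\le\mu$.

Put $\|(\xi,\eta)\|_\kappa:=\kappa\|\xi\|_F+\|\eta\|_F$. Given $\zeta>0$, choose first $\kappa\in(0,1]$ with $\kappa C_0\le\zeta/2$ and then $\delta\le\kappa\zeta/2$. Lemma \ref{lem-diff} becomes
\begin{equation}\label{small}
\|\Delta(X^+,b^+)-\mathcal A\,\Delta(X,b)\|_\kappa\le\zeta\|\Delta(X,b)\|_\kappa .
\end{equation}

\begin{lemma}\label{lem-stable}
A stable critical matrix is second-order critical.
\end{lemma}
\begin{proof}
Let $\psi$ be the restriction of $\Psi$ to $\MM_s$, which is smooth, and let $T$ be the iteration map with zero proximal parameters. For $X\in\MM_s$ near $X^*$, take a balanced pair $W$ whose last $r-s$ columns vanish. Every tangent vector $\xi$ at $X$ is the velocity of the product $X(t)$ of the factors of some $W+t\Xi$, where $\Xi$ is supported on the first $s$ columns and $\|\Xi\|_F\le C\|\xi\|_F$. By Lemma \ref{lem-bal}, for every $\Xi$ supported on these columns,
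\begin{equation}\label{compare}
\Phi(W+t\Xi)\ge\psi(X(t)),\quad\text{with equality at }t=0 .
\end{equation}
The derivatives at $t=0$ agree, so $\|\operatorname{grad}\psi(X)\|\le C\|\nabla\Phi(W)\|_F$. By \eqref{descent},
\[
\psi(T(X))\le\psi(X)-c\|\operatorname{grad}\psi(X)\|^2
\]
for some $c>0$. Let $\mathcal H$ be the Hessian of $\psi$ at $X^*$, and put $\mathfrak q(\xi)=\langle\mathcal H\xi,\xi\rangle$. Expanding to second order at $X^*$ gives, for some $c'>0$,
\[
\mathfrak q(J\xi)\le\mathfrak q(\xi)-2c\|\mathcal H\xi\|^2\le\mathfrak q(\xi)-c'|\mathfrak q(\xi)|\qquad(\xi\in\mathbb T).
\]
If $\mathfrak q(\xi)<0$, then $\mathfrak q(J^k\xi)\le(1+c')^k\mathfrak q(\xi)$, and $J$ has spectral radius above one. Hence $\mathfrak q\ge0$.

By \eqref{compare}, the Hessian of $\Phi$ at the balanced pair of $X^*$ is thus nonnegative on directions supported on the first $s$ columns. By \eqref{hess}, each further column $(u,v)$ of a direction adds $2u^\top\nabla f(X^*)v+\mu(\|u\|^2+\|v\|^2)$. This is nonnegative, since $\|N\|\le\mu$ when $s<r$.
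\end{proof}

Next we parametrize the admissible pairs. Let $\mathcal L$ be the manifold of all $(\Pi,B)$ with $\Pi\in\OO^{n\times r}$ and $B\in\R^{m\times r}$ of rank $r$. The map $\pi(\Pi,B):=\Pi B^\top$ is a submersion onto $\MM_r$. Split $\Pi=[\Pi_1\ \Pi_2]$ and $B=[B_1\ b]$ after $s$ columns. Start the algorithm at $X^0=\Pi B^\top$ with $B^0=B$, and let $b^k$ consist of the last $r-s$ columns of $B^k$. Each $(X^k,b^k)$ is admissible and depends continuously on $(\Pi,B)$. Define
\begin{align*}
\mathcal S_\varepsilon&:=\{(\Pi,B)\in\mathcal L:\ \|X^k-X^*\|_F\le\varepsilon\text{ and }\|b^k\|_F\le\varepsilon\text{ for all }k\},\\
\mathcal B_\varepsilon&:=\{X^0\in\MM_r:\ \|X^0-X^*\|_F<\varepsilon/4\text{ and }\textstyle\sum_k\ell_k<\varepsilon/4\}.
\end{align*}
The set $\mathcal S_\varepsilon$ is closed in $\mathcal L$. By the SVD, every $X^0\in\mathcal B_\varepsilon$ has a preimage in the open set $\{\|b\|_F<\varepsilon/4\}$. By Proposition \ref{prop-lin}, all such preimages lie in $\mathcal S_\varepsilon$. Hence
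\begin{equation}\label{transfer}
\text{a set }\mathcal N\subset\mathcal B_\varepsilon\text{ is null whenever }\pi^{-1}(\mathcal N)\cap\mathcal S_\varepsilon\text{ is null.}
\end{equation}

\begin{proposition}\label{prop-unstable}
If $X^*$ is not stable, there is $\varepsilon>0$ such that $\mathcal B_\varepsilon$ is null for every sequence of proximal parameters in $[0,\varepsilon]$.
\end{proposition}
\begin{proof}
We use the cone argument behind the stable manifold theorem. For each of the two blocks of $\mathcal A$, split the space into the invariant subspaces belonging to eigenvalues of modulus $>1$ (superscript $u$) and $\le1$ (superscript $c$). Choose $1<a<a'$ and norms on the four summands such that the $u$-parts are expanded by at least $a'$ and the $c$-parts by at most $a$. For $z=(\xi,\eta)$ put
\[
|z|_u=\kappa\|\xi^u\|+\|\eta^u\|,\qquad |z|_c=\kappa\|\xi^c\|+\|\eta^c\| .
\]
The norm $\max(|z|_u,|z|_c)$ is equivalent to $\|z\|_\kappa$, with constants independent of $\kappa$. By \eqref{small}, for every small $\kappa$ and then every small $\varepsilon$, a difference $z=\Delta(X,b)$ with $|z|_u\ge|z|_c$ is mapped to a difference $z^+$ with
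\[
|z^+|_u\ge\tfrac{a+a'}2|z|_u\ge|z^+|_c .
\]
Such a difference grows exponentially unless it is zero. So two points of $\mathcal S_\varepsilon$ never have a difference $\Delta(X,b)$ in the open cone $\mathcal U:=\{|z|_u>|z|_c\}$.

We claim that at each point of $\mathcal S_\varepsilon$ some tangent vector of $\mathcal L$ has velocity $(\dot X,\dot b)\in\mathcal U$. Suppose first that $s<r$ and $\|N\|>\mu$. Fix a nonzero $\eta=\eta^u$ and move only $b$, in the direction $\eta$. The velocity is $(\Pi_2\eta^\top,\eta)$. If $\kappa$ was taken small enough, it lies in $\mathcal U$ for all $\Pi$.

Suppose next that $J$ has spectral radius above one, and fix a nonzero $\xi=\xi^u$. It lies in the range of $J$, hence in $\mathbb T$. With $D=(I-P_1P_1^\top)\xi Q_1\Sigma^{-1}$ and the skew matrix $\Lambda=DP_1^\top-P_1D^\top$, we have $\xi=\Lambda X^*+P_1P_1^\top\xi$. Take $\dot\Pi=\Lambda\Pi$, $\dot B_1=\xi^\top\Pi_1$ and $\dot b=0$. Then $\dot X=\Lambda X+\Pi_1\Pi_1^\top\xi$. Since $\Pi_1B_1^\top=X^*+O(\varepsilon)$, we have $\Pi_1\Pi_1^\top=P_1P_1^\top+O(\varepsilon)$. So the velocity is $(\xi+O(\varepsilon),0)$, which lies in $\mathcal U$ for small $\varepsilon$. This proves the claim.

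In a chart, each point of $\mathcal S_\varepsilon$ is therefore the vertex of a small open cone that misses $\mathcal S_\varepsilon$. By Lebesgue's density theorem, $\mathcal S_\varepsilon$ is null. Now use \eqref{transfer}.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm-saddle}
Suppose that Assumption \ref{ass} holds, and let $X^*$ denote the limit of Algorithm \ref{alg}.
\begin{description}
\item[(i)] If $\gamma_t\to0$, then for almost every start $X^*$ is stable, and hence second-order critical.
\item[(ii)] Let $f$ be convex. There is $\bar\gamma>0$, depending only on $f,\mu,L$ and $r$, such that if $\limsup\gamma_t\le\bar\gamma$, then for almost every start $X^*$ is a global minimizer of \eqref{cvx} or has rank $r$.
\end{description}
\end{theorem}
\begin{proof}
Around each unstable critical matrix take the open ball of radius $\varepsilon/4$, with $\varepsilon$ from Proposition \ref{prop-unstable}. Fix one such ball and suppose that $\limsup\gamma_t<\varepsilon$. Consider a run that keeps rank $r$ and converges to a point of the ball. By Proposition \ref{prop-length}, for all large $K$ the iterate $X^K$ lies in the set $\mathcal B_\varepsilon$ formed with the parameters $\{\gamma_{K+t}\}$. This set is null. By Proposition \ref{prop-null} and a union over $K$, the starts whose limit lies in the ball form a null set.

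Countably many of the balls cover all unstable critical matrices. Together with Lemma \ref{lem-stable}, this proves (i). For (ii), every point of the compact set $\mathcal C$ of Lemma \ref{lem-compact} has $s<r$ and $\|N\|>\mu$, so it is unstable. Take a finite subcover of $\mathcal C$ and let $\bar\gamma$ be half of the smallest $\varepsilon$.
\end{proof}

\begin{corollary}\label{cor-global}
Let $f$ be convex, let Assumption \ref{ass} hold, and let $\limsup\gamma_t\le\bar\gamma$ with $\bar\gamma$ as in Theorem \ref{thm-saddle}. Then Algorithm \ref{alg} converges to a global minimizer of \eqref{cvx} from almost every start in each of the following cases:
\begin{description}
\item[(a)] $r=n$;
\item[(b)] $r\mu^2>2L_f(f(0)-\inf f)$, which for softImpute-ALS reads $r>\|P_\Omega(Y)\|_F^2/\mu^2$;
\item[(c)] $\gamma_t\to0$, $f$ is $\alpha$-strongly convex, the minimizer has rank $r^*\le r$, and
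\[
\min\{r,n-r^*\}>\tfrac14(L_f/\alpha-1)^2\min\{r^*,n-r\}.
\]
\end{description}
\end{corollary}
\begin{proof}
Critical matrices of rank $n$ are optimal, which gives (a). By \eqref{block}, (C.2) and \eqref{critbound}, a critical matrix of rank $s$ satisfies
\[
s\mu^2\le\|\nabla f(X^*)\|_F^2\le2L_f(f(X^*)-\inf f)\le2L_f(f(0)-\inf f).
\]
So $s<r$ in case (b). In case (c), \cite[Theorem 1.3]{OPY} states that the product of every second-order stationary pair of \eqref{fac} solves \eqref{cvx}.
\end{proof}

\subsection{Column subspaces and surplus singular values}

For thresholding penalties, and under further conditions, it is shown in \cite{TQP24} that the column spaces of the iterates converge to $\col(X^*)$. In our setting they almost surely keep dimension $r$, and we now locate the extra directions. A \emph{leading} left or right singular subspace of a matrix is the span of the first $r$ left or right singular vectors in one of its SVDs.

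Let all proximal parameters be zero. For a run with limit $X^\infty$, let $h_1^\infty\ge h_2^\infty\ge\cdots$ be the eigenvalues of the matrix $M^*$ of \eqref{Astar} formed at $X^\infty$. Call a solution of $z^{k+1}=M_kz^k$ \emph{$j$-slow} if $\limsup\|z^k\|^{1/k}\le h^\infty_{j+1}$. Call the run \emph{$j$-degenerate} if the $j$-slow solutions with $z^0\in\row(X^0)$ form a space of dimension greater than $\max(r-j,0)$. While the rank is $r$, the matrix $M_k$ maps $\row(X^k)$ bijectively onto $\row(X^{k+1})$. For such runs the property does not depend on the starting index.

\begin{proposition}\label{prop-trans}
Let $\gamma_t=0$ for all $t$. Let $X^*$ be a stable critical matrix of rank $s<r$, and let $j>s$ be a gap of $M^*$. For small $\varepsilon$, the starts in $\mathcal B_\varepsilon$ whose run is $j$-degenerate form a null set.
\end{proposition}
\begin{proof}
Since $\|N\|\le\mu$, the diagonal of $M^*$ is nonincreasing. On $\mathcal S_\varepsilon$ we have $M_k=M^*+O(\varepsilon)$, so Lemma \ref{lem-rec} assigns a matrix $F=[I_j\ {-\Gamma}]$ to each point of $\mathcal S_\varepsilon$. Also $h_{j+1}^\infty=h_{j+1}+O(\varepsilon)$. For small $\varepsilon$, part (ii) of that lemma shows that $j$-slow solutions start in $\ker F$. As $\row(X^0)=\col(B)$, a $j$-degenerate run has
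\begin{equation}\label{deficient}
\rank(FB)<\min(j,r).
\end{equation}
By \eqref{transfer} it suffices to show that \eqref{deficient} holds only on a null subset of $\mathcal S_\varepsilon$.

Choose $a>1$ with $aq<1$, where $q$ comes from Lemma \ref{lem-rec}. Both blocks of $\mathcal A$ have operator norm less than $a$ in suitable norms. By \eqref{small}, two runs from $\mathcal S_\varepsilon$ therefore satisfy
\[
\|\Delta X^k\|_F\le Ca^k\big(\|\Delta X^0\|_F+\|\Delta b^0\|_F\big),
\]
with $C$ independent of $\varepsilon$ once $\varepsilon$ is small. The matrix $M_k$ is a Lipschitz function of $X^k$. By Lemma \ref{lem-rec}(i), $\Gamma$ is a Lipschitz function of $(X^0,b^0)$ on $\mathcal S_\varepsilon$, with a constant independent of $\varepsilon$. In particular, \eqref{deficient} defines a closed set.

Let $Y$ be the block of $B$ in rows $s+1,\dots,j$ and columns $s+1,\dots,r$. Fix $\Pi$ and all other entries of $B$. Write $FB=B'-\Gamma B''$, where $B'$ consists of the first $j$ rows of $B$ and $B''$ of the others. Because $BB^\top=(X^0)^\top X^0$, the rows of $B$ below the $s$th are $O(\varepsilon)$. Since also $b=O(\varepsilon)$, the upper left $s\times s$ block of $B$ has a bounded inverse. Thus
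\[
FB=\begin{pmatrix}G_{11}&G_{12}\\ G_{21}&Y+G_{22}\end{pmatrix},
\]
where the blocks $G_{il}$ and $G_{11}^{-1}$ are bounded and have Lipschitz constants $O(\varepsilon)$ as functions of $Y$. The Schur complement $Y+G_{22}-G_{21}G_{11}^{-1}G_{12}$ differs from $Y$ by a map with Lipschitz constant $O(\varepsilon)$. It is therefore an injective function of $Y$ with a Lipschitz inverse.

Condition \eqref{deficient} says that this Schur complement lies in the null set of rank-deficient matrices. Lipschitz maps between spaces of equal dimension preserve null sets, so the corresponding values of $Y$ form a null set. Fubini's theorem completes the proof.
\end{proof}

\begin{theorem}\label{thm-space}
Suppose that Assumption \ref{ass} holds and that $\gamma_t=0$ for all large $t$. For almost every start, all iterates have rank $r$, and the following hold with $Z^*=X^*-L^{-1}\nabla f(X^*)$.
\begin{description}
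\item[(i)] Every cluster point of $\col(X^k)$, respectively $\row(X^k)$, is a leading left, respectively right, singular subspace of $Z^*$. In particular both sequences converge if $\sigma_r(Z^*)>\sigma_{r+1}(Z^*)$.
\item[(ii)] If $\rank X^*<r$, then for every $i\in[r]$,
\[
\lim_{k\to\infty}\sigma_i(X^k)^{1/k}=\big(\sigma_i(\nabla f(X^*))/\mu\big)^2 .
\]
\end{description}
\end{theorem}
\begin{proof}
By Proposition \ref{prop-null} we may discard finitely many iterations and assume $\gamma_t=0$ throughout. For each $s<r$ and $j>s$, cover the stable critical matrices of rank $s$ with gap $j$ by countably many balls of radius $\varepsilon/4$, with $\varepsilon$ from Proposition \ref{prop-trans}. Arguing as in Theorem \ref{thm-saddle}, almost every run has three properties. It keeps rank $r$. Its limit $X^*$ is stable. If $s=\rank X^*<r$, it is not $j$-degenerate for any gap $j>s$ of $M^*$. Fix such a run and use the bases of \eqref{block}.

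Suppose that $s=r$. Then the subspaces converge to $\col(X^*)$ and $\row(X^*)$. These are leading subspaces of $Z^*=\Diag(\Sigma+\mu,N)$ once $\|N\|\le\sigma_r(X^*)+\mu$. This is a known consequence of second-order criticality \cite{HLB,OPY}. To see it, insert $\Xi=(ue_r^\top,ve_r^\top)$ into \eqref{hess}, where $(u,v)$ is a top singular pair of the block $N$ and $e_r$ selects the column belonging to $\sigma_r(X^*)$. This gives $0\le2\sigma_r(X^*)-2\|N\|+2\mu$.

Suppose that $s<r$. The eigenvalues of $M^*$ are $h_i=(\sigma_i(\nabla f(X^*))/\mu)^2$, and $\sigma_i(X^k)=\sigma_i(B^k)$. For a gap $j$, apply Lemma \ref{lem-rec}(iii) to $\{M_k\}_{k\ge K}$ with $K$ large. The kernel of $FB^K$ has codimension at most $j$. If $j<r$, the Courant--Fischer theorem gives
\begin{equation}\label{upper}
\limsup\sigma_{j+1}(X^k)^{1/k}\le h_{j+1}.
\end{equation}
Solutions starting in $\ker F$ are $j$-slow. So if $j>s$, nondegeneracy shows that $F$ is injective on a subspace of $\row(X^K)$ of dimension $p=\min(j,r)$. Hence every cluster point $\mathcal Q$ of $\row(X^k)$ satisfies
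\begin{equation}\label{lower}
\dim(\mathcal Q\cap\mathcal E_j)\ge p,\qquad\text{and}\qquad\liminf\sigma_p(X^k)^{1/k}\ge h_j .
\end{equation}

Part (ii) is clear for $i\le s$, where both sides equal one. For $s<i\le r$, let $j_-$ and $j_+$ be the numbers of eigenvalues of $M^*$ that are $>h_i$ and $\ge h_i$. The upper bound follows from \eqref{upper} with $j=j_-$, or from $\|M_k\|\to h_1$ if $j_-=0$. The lower bound is trivial if $h_i=0$, and otherwise follows from \eqref{lower} with $j=j_+$.

For (i), take $i=r$. Since $X^k\to X^*$, every $\mathcal Q$ contains $\mathcal E_s$. Together with \eqref{lower} this gives
\[
\mathcal E_{\max(s,j_-)}\subset\mathcal Q\subset\mathcal E_{j_+},
\]
where the second inclusion is trivial if $h_r=0$. The matrix $(Z^*)^\top Z^*$ is diagonal with nonincreasing entries, and these are equal at positions $\max(s,j_-)+1,\dots,j_+$. So $\mathcal Q$ is a leading right singular subspace. Finally, $\col(X^{k+1})=Z(X^k)\row(X^k)$ by \eqref{iter}. Every cluster point of the column spaces is thus an $r$-dimensional space that contains $Z^*\mathcal Q$ for some such $\mathcal Q$. It is therefore a leading left singular subspace.
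\end{proof}

\begin{remark}
By (i), $X^*$ is a soft-thresholded rank-$r$ SVD of $Z^*$. So, under the hypotheses of the theorem, the method almost surely ends at a fixed point of the rank-$r$ proximal gradient method, although it never computes the SVD of a large matrix. By (ii), if $s=\rank X^*<r$, the geometric rate of $\|X^k-X^*\|$ cannot be better than $(\sigma_{s+1}(\nabla f(X^*))/\mu)^2$.
\end{remark}

\section{Two counterexamples}\label{sec5}

\subsection{Large proximal parameters}

A bound on the proximal parameters is needed in Theorems \ref{thm-full} and \ref{thm-saddle}. The obstruction is the sign of the determinant, whose conservation is known for balanced gradient flows \cite{RC}.

\begin{example}
Let $n=m=r$ and $\gamma:=\inf_t\gamma_t>\mu$. Take $f=\frac12\|\cdot-Y\|_F^2$ and $L=1$, where $Y$ lies in the open set defined by $\mu<\sigma_n(Y)\le\sigma_1(Y)<\gamma$. Then $Z\equiv Y$. For invertible $X^k$, formula \eqref{iter} reads
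\[
X^{\hf}=\big(Y+\gamma_k\operatorname{pol}(X^k)\big)(|X^k|+\mu+\gamma_k)^{-1}|X^k| .
\]
The matrix $\operatorname{pol}(X^k)$ is orthogonal and $\|Y\|<\gamma_k$. So $aY+\gamma_k\operatorname{pol}(X^k)$ is invertible for all $a\in[0,1]$, and $\det X^{\hf}$ has the sign of $\det X^k$. The same holds for the second half step.

The unique minimizer of \eqref{cvx} is $\operatorname{pol}(Y)(|Y|-\mu)$, whose determinant is nonzero and has the sign of $\det Y$. If $\det X^0\det Y<0$, the limit given by Proposition \ref{prop-length} is therefore not optimal. It has $s<n$ and $\|N\|>\mu$, so it is a strict saddle by \eqref{hess}. This event has probability $1/2$ for independent Gaussian factors and for independent Haar orthogonal factors.

The failure persists under Assumption \ref{ass}. For a bounded set of starts, the iterates stay in a bounded sublevel set of $\Psi$. On that set $\|LZ(X)\|=\|Y+(L-1)X\|<\gamma$ when $L>1$ is close to one, and the same argument applies.
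\end{example}

This example does not concern the parameter values used in the experiments of \cite{TQP24}, where the proximal parameters decrease to the ridge parameter.

\subsection{The published start with singular zero-filled data}

The rank hypothesis in Corollary \ref{cor-default} cannot be dropped, and Theorem \ref{thm-saddle} should not be read as a statement about the start \eqref{default}.

\begin{example}
Observe all entries except $x$ in
\[
Y(x)=\begin{pmatrix}x&4&2\\4&4&0\\2&0&-1\end{pmatrix},\qquad\det Y(x)=-4x .
\]
The eigenvalues of $Y(0)$ are $0$ and $t_\pm=(3\pm\sqrt{105})/2$. Let $w_0,w_\pm$ be the squared first coordinates of the unit eigenvectors; they are the derivatives of the eigenvalues in $x$. The kernel is spanned by $(1,-1,2)^\top$, so $w_0=1/6$. From $w_++w_-=5/6$ and $t_+w_++t_-w_-=0$ we get $w_+-w_-=-5/(2\sqrt{105})$. The right derivative of $\|Y(x)\|_*$ at $0$ is thus
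\[
w_0+w_+-w_-=\frac16-\frac5{2\sqrt{105}}<0 .
\]
So every completion of minimal nuclear norm is invertible. As $\mu\downarrow0$, the minimizers of \eqref{cvx} stay bounded and accumulate only at such completions. Hence they all have rank three for small $\mu$. The start \eqref{default} has rank at most two, and the rank never increases. For these $\mu$, the iterates of softImpute-ALS do not converge to a minimizer, whatever the width and the draw of $U$.
\end{example}

\section{Conclusion}\label{sec6}

For convex analytic losses and small proximal parameters, the majorized PAM method with subspace correction solves the nuclear-norm problem in two situations. It does so at full width whenever no iterate loses rank. Under Assumption \ref{ass}, it does so from almost every start whose limit has rank below the width. Under the same assumption, the limit is almost surely second-order critical when the proximal parameters vanish asymptotically. Without proximal terms, the working subspaces almost surely approach leading singular subspaces of $Z(X^*)$.

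Three questions remain open. We do not know whether Assumption \ref{ass} can be removed for softImpute-ALS. We do not know whether the orthonormal starts of \cite{HMLZ,TQP24}, which lie in null sets, suffice for generic data when $r<n$. Finally, our threshold $\bar\gamma$ is not explicit; Section \ref{sec5} shows only that no value above $\mu$ works for all problems.

\appendix
\section{Proof of Lemma \ref{lem-rec}}\label{appA}

If $j=d$, take $F=I$; all claims follow from $\sigma_d(H_k)\ge h_d-\|H_k-H\|$. Let $j<d$, and partition $H_k$ into blocks $H_k^{il}$ after $j$ rows and columns. For $\|\Gamma\|\le1$ define
\[
D_k(\Gamma):=H_k^{11}-\Gamma H_k^{21},\qquad \mathcal R_k(\Gamma):=D_k(\Gamma)^{-1}\big(\Gamma H_k^{22}-H_k^{12}\big).
\]
The smallest singular value of $D_k(\Gamma)$ is at least $h_j-2\|H_k-H\|$. When $H_k=H$, the map $\mathcal R_k$ is linear with norm at most $h_{j+1}/h_j<1$. It depends smoothly on $(\Gamma,H_k)$. So for small $\epsilon_0$ it maps the unit ball into itself, is a $q$-contraction there for some $q<1$, and is $C$-Lipschitz in $H_k$.

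By the contraction principle in the space of sequences, there is a unique sequence $\{\Gamma_k\}$ in the unit ball with $\Gamma_k=\mathcal R_k(\Gamma_{k+1})$. Put $\Gamma=\Gamma_0$. For two sequences of coefficients,
\[
\|\Gamma_k-\Gamma_k'\|\le q\|\Gamma_{k+1}-\Gamma'_{k+1}\|+C\|H_k-H_k'\|,
\]
which gives (i).

Let $y^k=[I_j\ {-\Gamma_k}]z^k$, and let $w^k$ consist of the last $d-j$ entries of $z^k$. Direct multiplication gives
\[
y^{k+1}=D_k(\Gamma_{k+1})y^k,\qquad w^{k+1}=H_k^{21}y^k+(H_k^{22}+H_k^{21}\Gamma_k)w^k .
\]
The first identity proves (ii). If $H_k\to H$, then $H_k^{21}\to0$, and so
\[
\|y^{k+1}\|\ge(h_j-o(1))\|y^k\|,\qquad\|w^{k+1}\|\le o(1)\|y^k\|+(h_{j+1}+o(1))\|w^k\| .
\]
If $y^0=0$, then $y^k=0$ and $\|z^k\|\le2\|w^k\|$ for all $k$, which gives the first claim of (iii). On the unit sphere of a subspace where $F$ is injective, $\|y^0\|$ is bounded below. This gives the uniform growth bound. There the ratio $\rho_k=\|w^k\|/\|y^k\|$ is initially bounded and satisfies $\rho_{k+1}\le(h_{j+1}/h_j+o(1))\rho_k+o(1)$. Hence $\rho_k\to0$ uniformly, which is the last claim.\qed

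\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony, B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. SIAM J. Optim. 16, 531--547 (2005).
\bibitem{AY} H. Araki, S. Yamagami. An inequality for Hilbert--Schmidt norm. Commun. Math. Phys. 81, 89--96 (1981).
\bibitem{AEP} A. Argyriou, T. Evgeniou, M. Pontil. Convex multi-task feature learning. Mach. Learn. 73, 243--272 (2008).
\bibitem{BST} J. Bolte, S. Sabach, M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. Math. Program. 146, 459--494 (2014).
\bibitem{BM} S. Burer, R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. Math. Program. 95, 329--357 (2003).
\bibitem{DD} D. Davis, D. Drusvyatskiy. Proximal methods avoid active strict saddles of weakly convex functions. Found. Comput. Math. 22, 561--606 (2022).
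\bibitem{FRW} M. Fornasier, H. Rauhut, R. Ward. Low-rank matrix recovery via iteratively reweighted least squares minimization. SIAM J. Optim. 21, 1614--1640 (2011).
\bibitem{HLB} W. Ha, H. Liu, R. F. Barber. An equivalence between critical points for rank constraints versus low-rank factorizations. SIAM J. Optim. 30, 2927--2955 (2020).
\bibitem{HMLZ} T. Hastie, R. Mazumder, J. D. Lee, R. Zadeh. Matrix completion and low-rank SVD via fast alternating least squares. J. Mach. Learn. Res. 16, 3367--3402 (2015).
\bibitem{HLZ} T. Y. Hou, Z. Li, Z. Zhang. Asymptotic escape of spurious critical points on the low-rank matrix manifold. arXiv:2107.09207 (2021).
\bibitem{JBAS} M. Journ\'ee, F. Bach, P.-A. Absil, R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. SIAM J. Optim. 20, 2327--2351 (2010).
\bibitem{Kuhn} H. W. Kuhn. A note on Fermat's problem. Math. Program. 4, 98--107 (1973).
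\bibitem{Lee} J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Math. Program. 176, 311--337 (2019).
\bibitem{LKB} E. Levin, J. Kileel, N. Boumal. Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy. Math. Program. 199, 831--864 (2023).
\bibitem{LZT} Q. Li, Z. Zhu, G. Tang. Alternating minimizations converge to second-order optimal solutions. In: Proc. 36th International Conference on Machine Learning (2019).
\bibitem{Long} Y. Long. Finite spectral depth controls Gaussian entrance rank and avoidance of the first gradient-flow saddle. arXiv:2611.05022 (2026).
\bibitem{MZ} A. D. McRae, R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381 (2026).
\bibitem{MB} A.-A. Mu\c{s}at, N. Boumal. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804 (2025).
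\bibitem{OPY} W. Ouyang, T. K. Pong, M.-C. Yue. Burer--Monteiro factorizability of nuclear norm regularized optimization. arXiv:2505.00349 (2025).
\bibitem{PBA} M. Panagoda, T. Berry, H. Antil. Convergence analysis of the rank-restricted soft SVD algorithm. arXiv preprint (2021).
\bibitem{Pituk} M. Pituk. More on Poincar\'e's and Perron's theorems for difference equations. J. Difference Equ. Appl. 8, 201--216 (2002).
\bibitem{RC} N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. In: Advances in Neural Information Processing Systems 33 (2020).
\bibitem{Shub} M. Shub. Global Stability of Dynamical Systems. Springer, New York (1987).
\bibitem{TQP22} T. Tao, Y. Qian, S. Pan. Column $\ell_{2,0}$-norm regularized factorization model of low-rank matrix recovery and its computation. SIAM J. Optim. 32, 959--988 (2022).
\bibitem{TQP24} T. Tao, Y. Qian, S. Pan. Convergence of the majorized PAM method with subspace correction for low-rank composite factorization model. arXiv:2406.04588 (2024).
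\end{thebibliography}

\end{document}
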